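# When is the nonparametric MLE for censored data a limit of Bayes estimates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a variable with finitely many values that is censored at random by sets. We show that some version of the nonparametric MLE is a limit of Bayes estimates for every sample size, or equivalently is admissible under quadratic loss, exactly when the observable sets have the Helly property and their intersection graph has no induced path on four vertices. These are also exactly the patterns whose fitted probabilities are rational functions of the counts. For interval censoring on a finite grid, some version is admissible for $n\le3$, while a single pair of crossing intervals makes every version inadmissible for all $n\ge5$. The latter result extends to continuous time. In these results the censoring law is fixed. For $n\ge7$ and recorded inspection times with a density, we also construct a better estimator that does not use this law.

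*Keywords:* Admissibility; Censored data; Dirichlet prior; Intersection graph; Turnbull estimate

## 1. Introduction

Susarla and Van Ryzin (1976) found that under right censoring the Bayes estimate for a Dirichlet prior tends to the Kaplan–Meier estimate as the prior mass tends to zero. Ghosh, Ramamoorthi and Srikanth (1999) computed the same limit for interval censored data. It is governed by what they call minimal imputations, and it can differ from the nonparametric MLE (NPMLE) of Turnbull (1976). They attributed this to a lack of conjugacy. Here we ask whether the prior is to blame. For which patterns of censoring does *some* sequence of priors recover the NPMLE?

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. In place of $X_i$ we see a set $A_i$ containing it, and the NPMLE maximizes $\prod_i P(A_i)$. On a finite sample space the limits of Bayes estimates are the admissible estimators, so we are also asking when the NPMLE is admissible.

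Section 2 contains the tools. In Section 3 we answer the question for arbitrary censoring sets in a finite space and determine when the Dirichlet prior itself succeeds. Section 4 treats intervals on a finite grid. There, if the Dirichlet limit misses the NPMLE on even one sample, then every sequence of priors misses it at every sample size $n\ge5$. The standard models have the following exact thresholds.

| Censoring on a finite grid | Some NPMLE is admissible for |
|---|---|
| Right censoring | all $n$ |
| Current status, at least two possible inspection times | exactly $n\le4$ |
| Double censoring, some possible left censoring time exceeding some possible right censoring time | exactly $n\le4$ |
| Case 2, all pairs out of at least three times possible | exactly $n\le3$ |

Section 5 removes the grid and constructs better estimators.

Several special cases are known. Meeden et al. (1989) proved that the Kaplan–Meier estimate and related maximum likelihood estimates are admissible, and Rubin (1974) described missing data patterns whose likelihood factors. Our sufficient condition rests on the same kind of factorization. On the negative side, Sackrowitz and Strawderman (1974) showed that, with two exceptions, the MLE of ordered binomial probabilities is inadmissible once the total sample size reaches seven. Their model is current status data with a fixed design and loss at the design points. Zhou (2004) showed that for doubly or interval censored data the NPMLE cannot in general be a limit of Bayes estimates, whatever the priors. To our knowledge, the necessary and sufficient condition, the finite thresholds in the table and the results of Section 5 are new.

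The use of intersection graphs for the NPMLE follows Gentleman and Vandal (2001). Our two combinatorial conditions are of the kind found in Gurvich's (1977) description of read-once Boolean functions. For rational MLEs in general algebraic models, see Huh (2014).

Our improvements are small and occur on special samples. We make no claim about asymptotic efficiency.

## 2. Preliminaries

Until Section 5, $X$ takes values in a finite set $\mathscr X$. A *censoring pattern* is a family $\mathscr A$ of nonempty subsets of $\mathscr X$, with weights $w_A>0$ such that

$$\sum_{A\ni x}w_A=1\quad\text{for all }x\in\mathscr X.\tag{1}$$

Given $X=x$, we observe $A\ni x$ with probability $w_A$. This is coarsening at random (Heitjan and Rubin, 1991). A sample $s=(A_1,\dots,A_n)$ has probability $w_sL_s(P)$, where $w_s=\prod w_{A_i}$ and $L_s(P)=\prod P(A_i)$. The weights are fixed, and estimators may depend on them.

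An estimator $\delta$ assigns a distribution $\delta_s$ to each $s$. It is *an NPMLE* if $\delta_s$ maximizes $L_s$ for every $s$. The maximizer need not be unique, but by strict concavity the fitted probability $\delta_s(A)$ of an observed set is unique and positive. The loss is $\|\delta_s-P\|^2$, for any Euclidean norm on the signed measures of total mass zero.

For a prior $\pi$ with $m(s)=\int L_s\,d\pi>0$ for all $s$, the Bayes estimate is $\delta^\pi_s(E)=\int P(E)L_s\,d\pi/m(s)$. A *limit of Bayes estimates* is a pointwise limit of such estimators. For a sample $z$ of size $n-1$,

$$m(z,A)\,\delta^\pi_{z,A}(B)=\int P(A)P(B)L_z\,d\pi=m(z,B)\,\delta^\pi_{z,B}(A).\tag{2}$$

The first lemma is a form of the classical complete class theorem (Wald, 1950; Brown, 1981).

**Lemma 1.** *For fixed $n$, an estimator is admissible if and only if it is a limit of Bayes estimates.*

**Proof.** Let Bayes estimates $\delta^j$ converge to $\delta$, and suppose that $\delta'\ne\delta$ has risk nowhere larger than that of $\delta$. Integrating the difference of the risks against the $j$th prior gives

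$$\sum_{s:\,\delta'_s\ne\delta_s}w_sm_j(s)\big(\|\delta'_s-\delta^j_s\|^2-\|\delta_s-\delta^j_s\|^2\big)\le0.$$

Every term is positive for large $j$, a contradiction.

Conversely, let $\delta$ be admissible. Take finite sets $\Theta_j$ of strictly positive distributions, increasing to a dense set. Among the estimators at least as good as $\delta$ on $\Theta_j$, let $\delta^j$ minimize the sum of the risks over $\Theta_j$. It is admissible on $\Theta_j$, so by the supporting hyperplane theorem it is Bayes for a prior on $\Theta_j$. A subsequential limit $\delta'$ is everywhere at least as good as $\delta$. If $\delta'\ne\delta$, their average dominates $\delta$ by strict convexity. Hence $\delta'=\delta$. □

A Bayesian who is certain that a set is null cannot be persuaded otherwise. Part of this property survives in the limit, even with $n$ fixed.

**Lemma 2.** *Let $\delta$ be an NPMLE and a limit of Bayes estimates at sample size $n$. Suppose that the same sets occur in the samples $s$ and $s'$, and that any set occurring only once in $s'$ occurs only once in $s$. Then $\delta_s(E)=0$ implies $\delta_{s'}(E)=0$.*

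**Proof.** Identify samples with their vectors of counts. Let $\mathscr T$ consist of the samples of size $n$ in which exactly the sets of $s$ occur. Any two members of $\mathscr T$ are linked within $\mathscr T$ by replacing one observation at a time. If $(z,A)$ and $(z,B)$ are both in $\mathscr T$, then $\delta_{z,A}(B)$ and $\delta_{z,B}(A)$ are positive. So (2) shows that $m_j(t)/m_j(s')$ is bounded in $j$ for each $t\in\mathscr T$.

For small $\eta>0$, the vector $s'+\eta(s'-s)$ has sum $n$ and entries at least 1, so it lies in the convex hull of $\mathscr T$. Thus $s'=\theta s+\sum_{t\in\mathscr T}\theta_tt$ is a convex combination with $\theta>0$. Since $P(E)\le P(E)^\theta$, Hölder's inequality gives

$$\int P(E)L_{s'}\,d\pi_j\le\Big(\int P(E)L_s\,d\pi_j\Big)^\theta\prod_t m_j(t)^{\theta_t}.$$

Therefore $\delta^j_{s'}(E)=O\big(\delta^j_s(E)^\theta\big)\to0$. □

**Definition 1.** Sets $A,B,C,D$ form a *path* if $A\cap B$, $B\cap C$, $C\cap D$ are nonempty and the other three pairwise intersections are empty. Sets $A_1,\dots,A_h$, with $h\ge3$, form a *hollow family* if they have no common point but any $h-1$ of them do.

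A family has the *Helly property* if every pairwise intersecting subfamily has a common point. Equivalently, it contains no hollow family.

Given a sample, say that $x'$ *dominates* $x$ if every observed set containing $x$ contains $x'$. Moving mass from $x$ to $x'$ then cannot lower the likelihood. It raises a positive likelihood if $x'$ lies in a further observed set.

**Lemma 3.** *Let the counts below be positive real numbers.*

(i) *For a sample from a path, with counts $a,b,c,d$, every NPMLE is carried by $A\cap B$, $B\cap C$ and $C\cap D$. These have masses $u$, $v-u$ and $1-v$, where*

$$(u,v)=\Big(\frac a{a+c},\frac b{b+d}\Big)\ \text{ if }ad<bc,\qquad u=v=\frac{a+b}{a+b+c+d}\ \text{ otherwise.}$$

(ii) *For a sample from a hollow family, with counts $n_1,\dots,n_h$, the fitted probabilities are $\min(1,\lambda n_i)$, where $\lambda$ makes their sum $h-1$.*

**Proof.** (i) Every point outside the three intersections is strictly dominated by a point in one of them. It remains to maximize $u^a(1-u)^cv^b(1-v)^d$ over $u\le v$.

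(ii) We always have $\sum P(A_i)\le h-1$. Any $q\in[0,1]^h$ with sum $h-1$ is attained, by putting mass $1-q_i$ on a point of $\bigcap_{j\ne i}A_j$. Maximizing $\sum n_i\log q_i$ over these $q$ gives the formula. □

## 3. Censoring by arbitrary sets

**Theorem 1.** *For a censoring pattern on a finite set, the following are equivalent.*

(a) *$\mathscr A$ has the Helly property and contains no path.*

(b) *There is one sequence of priors whose Bayes estimates converge to an NPMLE for every $n$.*

(c) *For infinitely many $n$, some NPMLE is admissible.*

(d) *For each $A\in\mathscr A$ there are homogeneous polynomials $R$ and $Q\ne0$ in the counts, of equal degree, such that the fitted probability satisfies $Q\,\delta_s(A)=R$ whenever all counts are positive.*

*If $\mathscr A$ contains a path, no NPMLE is admissible for $n\ge7$. If it contains a hollow family of size $h$, none is admissible for $n\ge2h$.*

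**Proof.** *(a) implies (b) and (d).* A graph with at least two vertices and no induced four-vertex path is disconnected or has a disconnected complement (Seinsche, 1974). Apply this repeatedly to the intersection graph of $\mathscr A$. We obtain a binary tree whose nodes are subfamilies, with root $\mathscr A$ and single sets as leaves. Each internal node $v$ splits into $v0$ and $v1$ in one of two ways. At a *separating* node no set of $v0$ meets a set of $v1$. At a *joining* node every set of $v0$ meets every set of $v1$.

Give each separating node a parameter $\theta_v\in[0,1]$, and descend from the root. At a joining node enter both children. At a separating node enter $v0$ with probability $\theta_v$ and otherwise enter $v1$, independently of the other choices.

The leaves reached intersect pairwise, so they have a common point. Fix one such point for each possible outcome, and let $P_\theta$ be its law. A leaf that is not reached was cut off at a separating node, so it is disjoint from some leaf that is reached. Hence $P_\theta(A)$ is exactly the probability of reaching $A$. If $N_v$ counts the observations belonging to $v$, then

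$$L_s(P_\theta)=\prod_{v\text{ separating}}\theta_v^{N_{v0}}(1-\theta_v)^{N_{v1}}.$$

Given any $P$, let $U_v$ be the union of the sets in $v$, and put $\theta_v=P(U_{v0})/P(U_v)$, reading $0/0$ as $1/2$. By induction from the root, $v$ is reached with probability at least $P(U_v)$. So $P_\theta(A)\ge P(A)$ for all $A\in\mathscr A$. It follows that $P_{\hat\theta}$, with $\hat\theta_v=N_{v0}/N_v$, is an NPMLE. This proves (d).

Now let the $\theta_v$ be independent $\mathrm{Beta}(\varepsilon,\varepsilon)$ variables. They remain independent under the posterior, and $P_\theta$ is affine in each of them. The Bayes estimate is therefore $P_\theta$ evaluated at $\theta_v=(N_{v0}+\varepsilon)/(N_v+2\varepsilon)$. Letting $\varepsilon\to0$ proves (b).

*(b) implies (c)* by Lemma 1.

*(c) implies (a).* It suffices to prove the last two assertions of the theorem. For a path and $n\ge7$, take the counts

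$$s=(n-3,1,1,1),\qquad s'=(2,n-5,2,1).$$

Lemma 3 gives $\delta_s(B\cap C)=0<\delta_{s'}(B\cap C)$.

For a hollow family and $n\ge2h$, take

$$s=(n-h+1,1,\dots,1),\qquad s'=(2,\dots,2,n-2h+2).$$

For $s$ we have $\lambda=(h-2)/(h-1)\ge1/2$, so $\delta_s(A_1^c)=0$. In $s'$ the set $A_1$ has the smallest count, hence the smallest fitted probability, so $\delta_{s'}(A_1^c)>0$. In both cases Lemmas 1 and 2 show that $\delta$ is inadmissible.

*(d) implies (a).* For real counts $\nu_B\ge0$ with $\nu_A>0$, let $f(\nu)$ be the fitted probability of $A$. The function $f$ is homogeneous of degree zero. It is also continuous. Indeed, suppose $\nu^j\to\nu$ and corresponding maximizers $P_j$ converge to $P$. For every strictly positive $P'$,

$$\sum_{\nu_B>0}\nu_B\log P(B)\ge\limsup_j\sum_B\nu^j_B\log P_j(B)\ge\sum_B\nu_B\log P'(B),$$

so $P$ is a maximizer for $\nu$. Thus $Qf=R$ holds for all positive real counts.

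For $B\ne A$, cancel any common power of $\nu_B$ from $Q$ and $R$, and let $\nu_B\downarrow0$. The polynomial $Q$ cannot vanish identically on $\nu_B=0$, since then $R$ would too. So an identity $Qf=R$ with $Q\ne0$ passes to every subfamily containing $A$. But for a path or a hollow family, Lemma 3 shows that the fitted probability of the first set equals two different rational functions on two open sets. Neither configuration can therefore occur. □

**Remark 1.** The bound has to depend on $h$. Let $\mathscr A$ consist of the complements of the points of an $h$-point set. For $n<h$ every sample has a common point, and the uniform prior on point masses yields an NPMLE.

The Dirichlet prior succeeds on a smaller class. Say that two sets *cross* if they meet and neither contains the other.

**Theorem 2.** *Let $\alpha$ be a strictly positive measure on the finite set $\mathscr X$. The Bayes estimates for the priors $D(\varepsilon\alpha)$ tend to an NPMLE on every sample as $\varepsilon\to0$ if and only if no two sets of $\mathscr A$ cross.*

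**Proof.** Suppose that no two sets cross, so that $\mathscr A\cup\{\mathscr X\}$ is a tree under inclusion. By (1), the children $B'$ of a nonminimal member $B$ partition it: a point of $B$ in no child would have smaller total weight than a point in a child. The likelihood is therefore $\prod P(B'\mid B)^{N_{B'}}$, where $N_{B'}$ counts the observations contained in $B'$.

As in the Polya tree argument for right censoring, the vectors $(P(B'\mid B))_{B'}$ are independent Dirichlet vectors under both prior and posterior. Their posterior means tend to the proportions $N_{B'}/\sum_{B''}N_{B''}$ whenever these are defined, and the proportions maximize the likelihood.

Conversely, suppose that the limit is an NPMLE, so that (a) holds, and let $B$ and $C$ cross. Take $x\in B\setminus C$. Some $A\ni x$ in $\mathscr A$ misses $C$. Otherwise the Helly property would give a point of $C$ lying in every set that contains $x$, contrary to (1). Likewise some $D$ meets $C$ and misses $B$. As there is no path, $A$ meets $D$.

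Consider the sample $(A,A,B,C,D)$. All four intersections of $A$ or $C$ with $B$ or $D$ are nonempty, so the NPMLE gives $A$ mass $2/3$.

An imputation assigns to each observation one of its points. If it uses $r$ distinct points, its unnormalized posterior weight has order $\varepsilon^r$. Hence the Dirichlet limit is a mixture of the empirical laws of the imputations with the fewest points (Ghosh et al., 1999, Proposition 2). Here these use one point of $A$ and one of $C$. The first receives both copies of $A$ and exactly one of $B,D$. So the limit gives $A$ mass $3/5$, a contradiction. □

Theorem 1 also supplies a converse to the factorization of Rubin (1974).

**Corollary 1.** *Let $X$ be a vector of categorical variables, each with at least two levels, and suppose that a random subset of the variables, independent of $X$, is observed. Suppose that for any two variables, either they are never observed together or one is observed whenever the other is. Then some MLE of the joint law is admissible for every $n$. Otherwise no MLE is admissible for any $n\ge7$.*

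**Proof.** The observable sets are cylinders, and these have the Helly property.

Suppose that the condition fails for variables $u$ and $v$. Then it is possible to observe $u$ without $v$, $v$ without $u$, and both. Setting all other observed variables to 0, we obtain the path

$$\{u=0,v=1\},\quad\{u=0\},\quad\{v=0\},\quad\{u=1,v=0\}.$$

Suppose instead that the condition holds and that $A,B,C,D$ is a path. Write $u\succeq v$ if $u$ is observed whenever $v$ is. Choose variables $u,v,t$ on which the pairs $(A,C)$, $(A,D)$, $(B,D)$ respectively disagree. Both $u$ and $v$ are observed in $A$, so they are comparable. If $v\succeq u$, then $C$ observes $v$ and agrees with $D$ there, so we may replace $u$ by $v$. Thus we may assume $u\succeq v$, and similarly $t\succeq v$.

Now $u$ and $t$ are observed together, and by symmetry we may assume $u\succeq t$. Then $B$ observes $u$ and agrees there with both $A$ and $C$, which is impossible. □

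## 4. Interval censored data

Each subject now has an *inspection plan* $T$, a random finite subset of $(0,\infty)$ independent of the lifetime. The plan cuts $(0,\infty)$ into intervals $I=(l(I),r(I)]$, the last being unbounded, and we observe the one containing $X$. This is mixed case interval censoring (Schick and Yu, 2000).

In this section $T$ is contained in a fixed finite grid, and $\mathscr X$ is the ordered set of grid cells. The weight $w_A$ is the probability that $A$ is an interval of $T$. Right censoring corresponds to initial segments of the grid, and double censoring to runs of consecutive grid points. Current status data have $|T|=1$, and Case 2 data have $|T|=2$.

The next lemma does not need the grid.

**Lemma 4.** *If an interval of one plan crosses an interval of another, there is a path $A,B,C,D$, with $A,C$ from one of the plans and $B,D$ from the other, such that*

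$$l(A)\le l(B)<r(A)\le l(C)<r(B)=l(D),\qquad D\subset C.$$

**Proof.** Among crossing pairs $B,C$ with $l(B)<l(C)$, choose one with $r(B)$ largest. Let $D$ follow $B$ in its plan. By maximality $D$ does not cross $C$, so $D\subset C$. Let $A$ be the interval in the plan of $C$ with $l(A)\le l(B)<r(A)$. It precedes $C$ because $l(B)<l(C)$. □

**Theorem 3.** *Consider interval censoring on a finite grid.*

(i) *If no two observable intervals cross, the Dirichlet limit is an admissible NPMLE for every $n$.*

(ii) *If two observable intervals cross, no NPMLE is admissible for any $n\ge5$.*

(iii) *For $n\le3$ some NPMLE is admissible. The same holds for $n=4$ if no observable interval is crossed by two disjoint observable intervals.*

(iv) *For $n=4$ no NPMLE is admissible if there are observable intervals $A,B,C,D,E$, of which exactly the consecutive ones meet, with $A\subset B$ and $E\subset D$.*

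**Proof.** Part (i) follows from Theorem 2 and Lemma 1.

(ii) Take the path of Lemma 4. Let $z$ consist of $A$, $D$ and $n-3$ copies of $B$. For each of the samples $(z,A)$ and $(z,B)$, an NPMLE puts mass $(n-1)/n$ on $A\cap B$ and mass $1/n$ on $D\subset C$. Lemma 3 applies to $(z,C)$. Writing $\delta_J$ for $\delta_{z,J}$, we get

$$\begin{gathered}\delta_A(B)=\delta_B(A)=\frac{n-1}n,\qquad \delta_A(C)=\delta_B(C)=\frac1n,\\ \delta_C(A)=\frac12,\qquad\delta_C(B)=\frac{n-3}{n-2}.\end{gathered}\tag{3}$$

By (2), every Bayes estimate, and hence every limit of them, satisfies

$$\delta_A(B)\,\delta_B(C)\,\delta_C(A)=\delta_B(A)\,\delta_C(B)\,\delta_A(C).$$

Together with (3) this forces $n=4$.

(iii) We keep the minimal imputations but change their weights. Order the nonempty sets $S\subset\mathscr X$ lexicographically by

$$\big(|S|,\ \ \max S-\min S,\ \ -\#\{A\in\mathscr A:|A\cap S|\ge2\}\big),$$

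breaking ties arbitrarily, and let $\rho(S)$ be the rank of $S$. Take the mixture of the priors $D(\varepsilon,\dots,\varepsilon)$ on the sets $S$, with weights proportional to $\varepsilon^{(n+1)\rho(S)}$.

Under the component $S$, the marginal likelihood is zero unless $S$ meets every observation. If it does, the marginal likelihood lies between a constant multiple of $\varepsilon^n$ and 1. So the Bayes estimate tends to the Dirichlet limit on the first $S$ that meets every observation.

We claim that this $S$ carries an NPMLE, and that the traces of the observations on $S$ do not cross. Granting the claim, adjoin $S$ and its singletons to the traces. The tree computation in Theorem 2 shows that the limit maximizes the likelihood among laws on $S$. It is therefore an NPMLE, and Lemma 1 applies.

To prove the claim, recall that for intervals $|S|$ equals the largest number of pairwise disjoint observations. The cases $|S|=1$ and $|S|=n$ are immediate, and two cases remain.

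*Case $|S|=2$.* Let $x$ be the smallest last cell of an observation, attained by $A$. Let $y$ be the largest first cell, attained by $D$. Then $x<y$. An observation missing both cells would lie between $A$ and $D$, giving three disjoint observations. Since the diameter of $S$ is minimal, $S=\{x,y\}$, and traces on two points cannot cross.

Cells to the left of $x$ are dominated by $x$, and cells to the right of $y$ by $y$. If every cell is dominated by $x$ or $y$, then $S$ carries an NPMLE. Otherwise some cell between them lies in observations $B\not\ni y$ and $C\not\ni x$. Then $x\in B$ and $y\in C$, so the sample is the path $A,B,C,D$. By Lemma 3, mass $1/2$ at each of $x$ and $y$ is an NPMLE.

*Case $|S|=3$, $n=4$.* The sample consists of disjoint intervals $A<C<E$ and a fourth interval $B$. The set $S=\{x<y<x'\}$ has one point in each of $A,C,E$. Only $B$ can have a trace of more than one point, so the traces do not cross. It suffices to show that $B$ contains the point of $S$ in each of $A,C,E$ that it meets, for then every cell is dominated by a point of $S$. This is clear if $B$ meets only one of them.

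Otherwise $B$ meets $C$ and at least one of $A,E$. It contains $\max A$ if it meets $A$, and $\min E$ if it meets $E$. The ordering therefore gives $x=\max A$ and $x'=\min E$, and $y\in C$ maximizes the number of observable intervals containing $y$ and one of $x,x'$. Consider the observable intervals that meet $C$ and contain $x$ or $x'$. They intersect pairwise, since two disjoint ones would both cross $C$. Some point of $C$ lies in all of them, so $y$ does. In particular $y\in B$.

(iv) Let $z=(A,C,E)$, and again write $\delta_J=\delta_{z,J}$. Then $\delta_A(A)=1/2$ and $\delta_A(E)=1/4$. The law $\delta_B$ has masses $3/8,3/8,1/4$ on $A$, $B\cap C$, $E$. The law $\delta_D$ has masses $1/4,3/8,3/8$ on $A$, $C\cap D$, $E$.

Suppose that $\delta$ is a limit of Bayes estimates. Normalize $m_j(z,A),m_j(z,B),m_j(z,D)$ to have sum 1, and let $m_A,m_B,m_D$ be subsequential limits. By (2), $m_B=m_D$. Next integrate the inequalities

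$$P(A)P(A)\le P(B)P(A),\qquad P(D)P(A)\le P(A)P(E)+P(B)P(D\setminus E)$$

against $L_z\,d\pi_j$. In the limit they give $m_A/2\le3m_B/8$ and $m_D\le m_A$. All three numbers must then vanish, a contradiction. □

The table in Section 1 follows. Right censoring has no crossing. Under current status or double censoring each observable interval is a single cell or a half-line, so the condition in (iii) holds, and the conditions in the table provide a crossing. For Case 2 data with times $\tau_1<\tau_2<\tau_3$, part (iv) applies to

$$(0,\tau_1],\quad(0,\tau_2],\quad(\tau_1,\tau_3],\quad(\tau_2,\infty),\quad(\tau_3,\infty).$$

We do not classify all interval patterns at $n=4$.

**Example 1.** Let the first four observations be $(0,1]$, $(0,2]$, $(0,2]$, $(2,\infty)$. Whether the fifth is $(0,1]$ or $(0,2]$, the NPMLE gives the three cells masses $(4/5,0,1/5)$. If the fifth is $(1,\infty)$, the masses are $(1/2,1/6,1/3)$. No sequence of priors produces these three answers.

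## 5. Continuous inspection times

We now drop the grid. Estimators are measurable and take distribution functions on $(0,\infty)$ as values. The loss is $\int(\hat F-F)^2\,dW$ for a finite measure $W$, and norms and inner products are those of $L^2(W)$.

In place of Lemma 1 we exhibit bets, priced by the NPMLE, whose expected gain is nonnegative under every $F$. The idea goes back to de Finetti and to Freedman and Purves (1969).

**Lemma 5.** *Let $\hat F$ be an estimator, $V$ an $L^2(W)$-valued statistic and $g\ge0$ a bounded statistic. Suppose that for constants $K,\kappa>0$,*

$$\|V\|^2\le Kg,\qquad E_F\langle V,F-\hat F\rangle\ge\kappa E_Fg\quad\text{for all }F.$$

*Then some estimator has risk smaller than that of $\hat F$ by at least $\kappa^2E_Fg/(2K)$, for all $F$.*

**Proof.** Expanding the square shows that $\hat F+(\kappa/K)V$ lowers the risk by at least $\kappa^2E_Fg/K$. Projection onto the closure of the convex set of distribution functions does not increase the loss. Where $g=0$ the result is still $\hat F$. Where $g>0$, replace it by the first member, within distance $\eta g$, of a fixed countable dense set of distribution functions. For small $\eta$ this costs at most half the gain. □

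**Theorem 4.** *Let the plan $T$ have any fixed law with $E|T|<\infty$, and let $\mu(\cdot)=E|T\cap\cdot|$ be absolutely continuous with respect to $W$. Suppose that two independent plans have crossing intervals with positive probability. Then for $n\ge5$ every NPMLE is dominated by an estimator whose risk is strictly smaller at every strictly increasing $F$.*

**Proof.** Let $w$ be the finite measure giving the expected number of intervals of $T$ in a set of intervals. One observation has law $P(I)\,w(dI)$.

Write $z=(A_0,B_1,\dots,B_{n-3},D)$ and $B_0=\bigcap_{i\ge1}B_i$. Call a tuple $(z,A,B,C)$ *good* if

1. $\emptyset\ne A_0\cap B_0\subset A$, $B_0\subset B$, $B_0\cap C\ne\emptyset$ and $D\subset C$;
2. $C$ misses $A_0$ and $A$, and $D$ misses $B$ and every $B_i$.

The values (3) hold for every good tuple. Indeed, $\delta_A$ and $\delta_B$ have masses $(n-1)/n$ on $A_0\cap B_0$ and $1/n$ on $D$. The law $\delta_C$ is carried by $A_0\cap B_0$, $B_0\cap C$ and $D$, with the masses of Lemma 3(i).

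We check that the good tuples have positive $w^{n+2}$-measure. With some probability $p>0$, two independent plans contain intervals as in Lemma 4, with $A,C$ at specified positions in the first and $B,D$ at specified positions in the second. Take three independent plans for the first role and $n-1$ for the second. By two applications of Jensen's inequality, all $3(n-1)$ pairs have this property with probability at least $p^{3(n-1)}$.

On this event, order the three plans by the right end of their $A$-interval. Take $A_0$ from the first, $A$ from the second and $C$ from the third. Among the other $n-1$ plans, take $D$ from one whose $B$-interval ends last. At least three $B$-intervals remain, so one of them contains the intersection of the rest. Call it $B$, and call the rest $B_1,\dots,B_{n-3}$. The inequalities of Lemma 4 show that this tuple is good. Its members come from distinct independent plans, which proves positivity.

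Retain only the good tuples whose endpoints, other than $0$ and $\infty$, lie in $\{d\mu/dW\le M\}$. For large $M$ their measure is still positive. For each such tuple define

$$\varphi_A=\tfrac8{n-1}1_B-9\cdot1_C,\qquad\varphi_B=7\cdot1_C-\tfrac8{n-1}1_A,\qquad\varphi_C=9\cdot1_A-7\cdot1_B.$$

The coefficients are antisymmetric, so $\sum_{J\in\{A,B,C\}}P(J)\int\varphi_J\,dP=0$ for every $P$. By (3),

$$\int\varphi_A\,d\delta_A=\int\varphi_B\,d\delta_B=-\frac1n,\qquad\int\varphi_C\,d\delta_C\le\frac92-\frac{14}3=-\frac16.$$

Hence

$$\sum_JP(J)\int\varphi_J\,d(P-\delta_J)\ge\frac1{2n}\sum_JP(J).\tag{4}$$

Given data $(z,J)$, consider the retained tuples that begin with $z$ and have $J$ in one of the last three roles. Integrate the corresponding $\varphi$ over the other two intervals with respect to $w^2$, and add over the three roles. The result has the form $\int H(I)1_I\,w(dI)$. Let $g(z,J)$ be the total measure of the tuples used. Then $H$ and $g$ are uniformly bounded, and $\int|H|\,dw$ is at most a constant times $g$.

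Each inspection time is the left end of one interval and the right end of one. Therefore, with the convention $\Delta(0)=\Delta(\infty)=0$, the functional

$$\Delta\mapsto\int H(I)\,[\Delta(r(I))-\Delta(l(I))]\,w(dI)$$

has norm at most $2(M\int H^2dw)^{1/2}$ on $L^2(W)$. Its representer $V$ satisfies $\|V\|^2\le Kg$ for a constant $K$.

Multiply (4) by $L_z(P)$ and integrate over the retained tuples. This gives $E_F\langle V,F-\hat F\rangle\ge E_Fg/(2n)$. If $F$ is strictly increasing, every interval has positive probability and so $E_Fg>0$. Now apply Lemma 5. □

By Theorem 3(iii), the number 5 cannot be lowered in this generality. The estimator just constructed uses the law of $T$. With two more subjects, and inspection times with a density, this can be avoided.

**Theorem 5.** *Let $n\ge7$, let the plans be recorded, and let $W$ give positive mass to every open interval. For every NPMLE there is an estimator, not depending on the law of $T$, whose conditional risk given the plans is never larger. Its risk is strictly smaller whenever $F$ is strictly increasing and, for some $k\ge1$, the event $|T|=k$ has positive probability and $T$ has a Lebesgue density on it.*

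**Proof.** Let $t_i$ and $r_i$ be the first two inspection times of subject $i$, with $r_i=\infty$ if there is only one. We change the NPMLE only if, after relabelling, $t_1<\dots<t_n$ and either all $r_i=\infty$ or $t_n<r_n<\dots<r_1<\infty$.

Such designs have positive probability under the stated condition. This is clear for $k=1$. For $k\ge2$, take a small square around a Lebesgue density point of the set where $(t_i,r_i)$ has positive density. Divide it into $n^2$ equal squares. If it is small enough, each of these has positive probability, and we use those on the antidiagonal.

Fix such a design, and put $A_i=(0,t_i]$ and $C_i=(t_i,r_i]$. Choose integers with $b+d=n-4$ and $d<b\le3d$, for instance $b=\lfloor(n-4)/2\rfloor+1$. Let subject 1 fall in $A_1$ and subject 4 in $C_4$. Let the next $b$ subjects fall in their $A_i$, and the last $d$ in their $C_i$. For subjects 2 and 3 consider the three outcomes

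$$(A_2,A_3),\qquad(A_2,C_3),\qquad(C_2,C_3),$$

with probabilities $p_1,p_2,p_3$. Let $\hat F_1,\hat F_2,\hat F_3$ be the resulting NPMLEs. Each is carried by $(0,t_1]$, $(t_4,t_5]$ and $(t_n,r_n]$. The masses are those of Lemma 3(i), with $(a,c)=(3,1)$, $(2,2)$ and $(1,3)$ respectively.

Write $F[x,y]$ for the $W$-average of $F$ over $(x,y)$, with $F[\infty,\infty]=1$. Define

$$e(F)=F[t_5,t_6]-F[t_3,t_4],\qquad f(F)=F[t_1,t_2],\qquad f'(F)=F[r_4,r_3]-F[t_3,t_4].$$

Lemma 3 gives

$$e(\hat F_1)=0,\qquad f'(\hat F_1)=\frac{d+1}n\ge\frac14,\qquad e(\hat F_2)\ge\frac1{2n},\qquad f(\hat F_3)=\frac14.\tag{5}$$

For any $F$ we have $0\le e\le1$, $f\le P(A_2)$ and $f'\le P(C_3)$. Since $A_2\subset A_3$ and $C_3\subset C_2$, we also have $p_2^2\le p_1p_3$. Consequently

$$p_1f'\le p_2,\qquad p_3f\le p_2,\qquad p_2e\le16n\,p_1e+\frac{p_3}{64n}.\tag{6}$$

Put $\psi_1=16ne-f'/(8n)$, $\psi_2=-e$ and $\psi_3=-f/(8n)$. By (5) and (6),

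$$\sum_{i=1}^3p_i\big[\psi_i(F)-\psi_i(\hat F_i)\big]\ge-\frac{p_3}{64n}-\frac{p_2}{4n}+\frac{p_1+p_3}{32n}+\frac{p_2}{2n}\ge\frac{p_1+p_2+p_3}{64n}.$$

On the $i$th of the three samples let $V$ be the step function representing the linear part of $\psi_i$, and put $V=0$ on all other samples. Let $g$ be the indicator of the three samples. Multiply the last display by the probability of the other $n-2$ outcomes. This gives the hypothesis of Lemma 5, conditionally on the plans, with $\kappa=1/(64n)$ and with $K$ depending only on the plans and $W$. The gain is positive for every strictly increasing $F$. □
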